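# Weisfeiler and Leman Count the Odds: Exactly Which Lottery Tickets Are Expressive

Claude

*Autonomous unpublished manuscript*

## Abstract

The Strong Expressive Lottery Ticket Hypothesis (SELTH) asserts that, on a given finite dataset, a wide enough graph neural network has a sparse subnetwork that matches the Weisfeiler-Leman test. We determine exactly which subnetworks match the test on all graphs. For a graph isomorphism network with an analytic non-polynomial activation, the condition is that some output neuron of the first perceptron is connected to every input and to the last layer. If it holds, almost all weights work, and they keep working under gradient descent. If it fails, one fixed pair of forests defeats all weights. With $d$ node labels, $k$ rounds, and perceptrons of depth $L$ and width $m$, the smallest ticket therefore has exactly $d+kL-1$ weights. Random pruning has threshold density $m^{-1+(d-1)/(dL)}$, with an explicit limit law. For ReLU on finite datasets the critical exponent is instead $-1+d/((d+1)L)$. We also show that the published form of SELTH fails for polynomial activations and, for $L\ge2$, holds for all other activations it allows.

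## 1 Introduction

Graph neural networks (GNNs) compute representations of molecules, proteins and other networks by passing messages along edges. Their ability to tell graphs apart is bounded by the one-dimensional Weisfeiler-Leman test (1-WL), and the graph isomorphism network (GIN) attains this bound (Xu et al., 2019; Morris et al., 2019). Falling short of it has a direct cost, since two molecules with the same embedding must receive the same prediction.

The lottery ticket hypothesis (Frankle & Carbin, 2019) proposes that a small subnetwork of a randomly initialized model can be trained to the accuracy of the whole. Kummer et al. (2025) connected it to expressivity. Their main result, Theorem 3.2 or SELTH, states that for every finite dataset a sufficiently overparameterized GNN has a subnetwork, with suitable trainable weights, that separates whatever 1-WL separates.

That statement does not say which masks work, how small they can be, or whether one ticket can serve all datasets. Nor does it locate the sparsity at which random pruning stops working. We answer these four questions.

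### 1.1 Related Work

Malach et al. (2020) prove that pruning a large random network can approximate a target network, and Gadhikar et al. (2023) extend such results to networks that are randomly masked from the start. Chen et al. (2021) find tickets in GNNs empirically. Kummer et al. (2025) argue for SELTH by bounding the probability that randomly pruned multilayer perceptrons (MLPs) are injective on the dataset. Kummer et al. (2026) turn this into a probabilistic statement for relational and temporal GNNs with analytic activations. Their bound also rests on injectivity, and it becomes vacuous as the dataset grows. These two papers are the closest to ours.

For unpruned networks, Morris et al. (2019) simulate 1-WL by keeping embeddings linearly independent, and Aamand et al. (2022) reduce the size of ReLU simulations to polylogarithmic. Amir et al. (2023) show that one feature per node suffices for analytic non-polynomial activations, and Bravo et al. (2024) give a short proof. That small analytic networks can match 1-WL is thus their result, and the sufficiency half of our criterion adapts their argument. Amir et al. also show that sums of piecewise linear functions are not injective on multisets. Khalife & Basu (2023) show that piecewise polynomial GNNs of bounded size are weaker than 1-WL. Our lower bounds differ in that the width and the number of weights are unbounded. Pacini et al. (2024) prove that all continuous non-polynomial activations have equal separation power in unpruned equivariant networks. We show that under random pruning they have different thresholds.

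### 1.2 Contribution

We replace the existence statement of SELTH by a necessary and sufficient condition on the mask, with no finite dataset and no overparameterization (Theorem 3.2). From it we derive the exact size of the smallest ticket (Corollary 3.3) and a guarantee during training (Proposition 3.4). For random pruning we give a dataset-free bound and the exact limiting success probability (Theorem 3.5). We correct the range of activations in SELTH and find the critical exponent for ReLU (Proposition 3.6, Theorem 3.7). Finally, we give a dataset-free bound for the relational architecture of Kummer et al. (2026) (Theorem 3.8).

## 2 Preliminaries

Graphs are finite, simple and undirected, with node labels $\ell(v)\in[d]=\{1,\dots,d\}$. We write $N(v)$ for the neighborhood of $v$ and $\{\!\{\cdot\}\!\}$ for a multiset.

**The Weisfeiler-Leman algorithm.** The colors are $c^{(0)}(v)=\ell(v)$ and
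$$c^{(t)}(v)=\big(c^{(t-1)}(v),\ \{\!\{c^{(t-1)}(u):u\in N(v)\}\!\}\big).$$
We write $G\not\simeq_{\mathrm{WL}^{(k)}}H$ if the multisets of round-$k$ colors of $G$ and $H$ differ.

**Pruned graph neural networks.** We use GIN with one-hot features $h_v^{(0)}=e_{\ell(v)}$ and $k\ge1$ rounds:
$$h_v^{(t)}=\mathrm{MLP}^{(t)}\Big((1+\epsilon_t)h_v^{(t-1)}+\sum_{u\in N(v)}h_u^{(t-1)}\Big),\qquad \Phi(G)=\sum_{v}h_v^{(k)}.$$
Each MLP is a composition of $L\ge1$ maps $x\mapsto\sigma\big(x(M^{(j)}\odot W^{(j)})+b^{(j)}\big)$ with binary $M^{(j)}$. The embedding $h_v^{(t)}$ depends on $v$ only through $c^{(t)}(v)$.

We number the layers consecutively. Layer $0$ consists of the $d$ *inputs*, layers $1,\dots,kL$ have $m$ neurons each, and layer $tL$ holds $h^{(t)}$. The *mask* $M$ is the layered directed graph of kept weights. The parameter vector $\theta$ consists of the kept weights, the $\epsilon_t$ and the biases, which are not pruned. Unless stated otherwise, all results hold both with biases and without them, the latter being the model of Kummer et al. (2025).

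The pair $(M,\theta)$ is *expressive on* a set $D$ of graphs if $\Phi(G)\ne\Phi(H)$ for all $G,H\in D$ with $G\not\simeq_{\mathrm{WL}^{(k)}}H$. It is *complete* if it is expressive on the set of all graphs. A mask *confuses* $G$ and $H$ if, for every $\theta$ and every $t\le k$, the sum $\sum_v h_v^{(t)}$ is the same on both. Concatenating the readouts of all rounds then fails as well.

An activation is *analytic* if it is real analytic on $\mathbb R$. It is *regular* if it is continuously differentiable with $\sigma(0)=0$ and $\sigma'$ nowhere zero. SELTH is stated for regular activations.

## 3 Hubs and Expressive Tickets

All proofs are in Appendix A.

### 3.1 Hubs

Consider four stars whose numbers of leaves with labels 1 and 2 are $(0,0)$, $(1,1)$, $(1,0)$ and $(0,1)$. A neuron that sees only one label has the same sum over the centers of the first two stars as over the centers of the last two. A layer of such neurons can be injective and still lose this distinction at the next summation. This turns out to be the only obstruction.

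**Definition 3.1 (Hub).** A *hub* is a neuron of layer $L$ that is reachable in $M$ from all $d$ inputs. It is *live* if it has a path to layer $kL$. For $k=1$ every hub is live.

**Theorem 3.2 (Characterization of expressive tickets).** *For all $d$ and $k$ there are forests $G^*\not\simeq_{\mathrm{WL}^{(k)}}H^*$ such that the following holds for every depth, width and mask $M$.*

*(a) If $M$ has a live hub and $\sigma$ is analytic and not a polynomial, then $(M,\theta)$ is complete for Lebesgue almost every $\theta$.*

*(b) If $M$ has no live hub, then $M$ confuses $G^*$ and $H^*$, whatever the activation.*

Part (a) covers tanh, sigmoid, softplus, SiLU and GELU. The condition can be checked by $d+1$ graph searches in the mask, without data.

**Corollary 3.3 (Smallest ticket).** *Let $\sigma$ be analytic and not a polynomial. For every width $m\ge1$, the least number of kept weights in a complete network is $d+kL-1$. One fixed mask of this size is almost surely complete under every initialization that has a density.*

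### 3.2 Expressivity During Training

SELTH requires that the weights of a ticket can receive updates. We show in addition that the updates do not destroy completeness.

**Proposition 3.4 (Trainability).** *Let $M$ and $\sigma$ be as in Theorem 3.2(a). Let $\mathcal L_1,\dots,\mathcal L_n$ be mini-batch losses that are analytic in the vector $\vartheta$ of network and classifier parameters. For all but finitely many step sizes $\eta$ and almost every initialization, every finite sequence of steps $\vartheta\mapsto\vartheta-\eta\nabla\mathcal L_i(\vartheta)$ ends in a complete network.*

*If $\sigma$ is also regular, then $\partial\Phi(G)/\partial w\neq0$ at all these iterates whenever $w$ lies on a path from an input $i$ to layer $kL$ and the label $i$ occurs in $G$.*

### 3.3 The Odds of a Random Ticket

The *random mask* keeps each weight independently with probability $p$, so the pruning ratio is $\rho=1-p$. Put
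$$\lambda=pm,\qquad \mu=\frac{\lambda^{dL}}{m^{d-1}},\qquad \omega=\min\Big\{\Big(\frac\lambda4\Big)^{L-1},\frac m4\Big\},$$
$$\beta_s=s(L-1)e^{-\lambda/16}+\exp\big(-m(1-e^{-p\omega})^s\big).$$
Let $\pi$ be the probability that the random mask has a live hub. By Theorem 3.2, for analytic non-polynomial $\sigma$ and an independent initialization with a density, $\pi$ equals the probability that the pruned network is complete.

**Theorem 3.5 (Threshold for random pruning).**

*(a) If $\lambda\ge4$, then $\pi\ge1-\beta_d-(k-1)Le^{-\lambda}$. In particular, for $L\ge2$ and $0<\delta<1$, width $m\ge16p^{-2}\ln(3dkL/\delta)$ gives $\pi\ge1-\delta$.*

*(b) Fix $d\ge2$, $k$ and $L$. If $m\to\infty$ and $\mu\to c\in[0,\infty]$, then $\pi\to1-e^{-c}$.*

The threshold is therefore $p=m^{-1+(d-1)/(dL)}$, independently of $k$.

For a fixed dataset, the estimate in Appendix A.1 of Kummer et al. (2025) tends to one as soon as $\lambda\to\infty$. That estimate cannot be read as a bound on expressivity. With $d\ge2$ and $\lambda=\ln m$, the random mask confuses $G^*$ and $H^*$ with probability tending to one.

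### 3.4 Edge Cases and Other Activations

Some restriction beyond regularity is needed.

**Proposition 3.6 (Polynomial activations).** *If $\sigma$ is a polynomial, then for all $d,k,L$ there are forests $G\not\simeq_{\mathrm{WL}^{(k)}}H$ that every mask of every width confuses.*

The functions $x$ and $x+x^3$ are regular, so SELTH is false as stated. The gap is that injective MLPs need not make the subsequent sums injective. The next theorem repairs the statement and also treats ReLU. *With high probability* means with probability tending to one as $m\to\infty$, with $d,k,L$ and the dataset fixed.

**Theorem 3.7 (Beyond analytic activations).**

*(a) Suppose that the network has biases and that $\sigma$ is continuous, not a polynomial, and injective on some interval. For every finite $D$ there is a subnetwork $F$, independent of $m$, with parameters that are expressive on $D$. The random mask contains a copy of $F$ with high probability if*
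$$p\ge m^{-1+d/((d+1)L)}.$$

*(b) Without biases, the same holds for $L\ge2$, every regular non-polynomial $\sigma$, and $p\ge m^{-1+1/L}$. The parameters can be chosen so that the final node embeddings on $D$ have non-zero derivative with respect to every non-zero weight.*

*(c) Let $k\ge2$, and let $\sigma$ be piecewise polynomial with finitely many pieces. For every $\delta>0$ there are forests $G\not\simeq_{\mathrm{WL}^{(k)}}H$, independent of $m$, that the random mask confuses with high probability if*
$$p\le m^{-1+d/((d+1)L)-\delta}.$$

Thus, for any fixed $L\ge2$, SELTH holds for a regular activation if and only if it is not a polynomial. For ReLU with biases, the exponents in (a) and (c) match. In terms of the exponent, replacing tanh by ReLU costs exactly as much as one additional node label.

### 3.5 Generality and Limitations

The sufficiency argument extends to the relational model of Kummer et al. (2026). There a node has one neighborhood $N_b(v)$ for each $b$ in a finite set $\mathcal B$ of relations and directions. The relational WL test records one multiset of colors for each $b$, and
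$$h_v^{(t)}=\Gamma^{(t)}\Big(h_v^{(t-1)}+\sum_{b\in\mathcal B}\ \sum_{u\in N_b(v)}\Psi_b^{(t)}(h_u^{(t-1)})\Big).$$
Let the MLPs $\Gamma^{(t)}$ and $\Psi_b^{(t)}$ have depths $L$ and $L'\ge1$ and width $m\ge d$. We pad the one-hot labels with zeros and keep the sum readout.

**Theorem 3.8 (Relational tickets).** *Let $\sigma$ be analytic and not a polynomial, with $\sigma(0)=0$, and let $\lambda\ge4$. With probability at least*
$$1-k\,\beta_{d(|\mathcal B|+1)}-kd|\mathcal B|L'e^{-\lambda},$$
*the random mask is such that, for almost every $\theta$, the network separates all pairs of finite relational graphs that $k$ rounds of the relational test separate.*

All our results concern exact arithmetic. They bound neither the distance between embeddings nor the test accuracy, and we report no experiments. One-hot labels matter, because with arbitrary real features the first sum can already merge different neighborhoods. Theorem 3.7(a,b) uses chosen rather than random weights. We do not claim that Theorem 3.8 is tight.

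## 4 Conclusion

For analytic non-polynomial activations, a pruned GIN can match 1-WL precisely when its mask has a live hub. This determines the smallest ticket and the limiting odds of drawing a good one, and the same obstruction gives the critical exponent for ReLU. In the analytic case, any pruning method can preserve expressivity by protecting $d+kL-1$ weights. How many more are needed at a given numerical precision remains open.

## A Proofs

We use the following standard facts.

- A non-zero analytic function on $\mathbb R^n$ has a null zero set (Mityagin, 2015). In particular, a finite product of such functions is non-zero.
- A binomial variable with mean $a$ is at most $a/2$ with probability at most $e^{-a/8}$, and at least $2a$ with probability at most $e^{-a/3}$ (Chernoff).
- Increasing events of independent bits are positively correlated (Harris, 1960).
- For $x\ge0$, we have $1-(1-p)^x\ge1-e^{-px}\ge\frac12\min\{1,px\}$.

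We also use a variant of an observation of Xu et al. (2019).

**(★)** Let $(v_c)$ be linearly independent vectors. For an index $c$ and a finite multiset $\mathcal N$ of indices, put $z_{c,\mathcal N}=\frac32v_c+\sum_{c'\in\mathcal N}v_{c'}$. These vectors are non-zero, and no two of them are equal or opposite.

Indeed, all coefficients are non-negative, and $c$ is the only index with a non-integer coefficient.

### A.1 Proof of Theorem 3.2

#### Part (a)

The last step of the following proof is the Taylor coefficient argument of Bravo et al. (2024).

**Lemma A.1 (Independence).** *Let $\sigma$ be analytic and not a polynomial. Feed a masked MLP with vectors $z_c$ that depend analytically on parameters outside this MLP. Let $y$ be one of its non-input neurons, and let $J$ be the set of input coordinates with a path to $y$. Suppose that*

1. *for every $c$, some $j\in J$ has $z_{c,j}\not\equiv0$;*
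2. *for all $c\ne c'$, some $j\in J$ has $z_{c,j}^2\not\equiv z_{c',j}^2$.*

*Then the values $y_c$ of $y$ are linearly independent as functions of all the parameters.*

*Proof.* Set the biases of the MLP to zero, and let $g_c$ be the pre-activation of $y$.

Let $c\ne c'$. After possibly exchanging them, choose $j\in J$ and outside parameters with $|z_{c,j}|<|z_{c',j}|$. Give a path from $j$ to $y$ the weights $u,1,\dots,1$, and set the other weights of the MLP to zero. Then $g_c=\psi(uz_{c,j})$ and $g_{c'}=\psi(uz_{c',j})$, where $\psi$ is the identity or an iterate of $\sigma$. A composition of non-constant analytic functions is non-constant, so $\psi$ is non-constant.

If $g_c^2\equiv g_{c'}^2$, then $\psi(s)^2=\psi(\kappa s)^2$ for all $s$, where $\kappa=z_{c,j}/z_{c',j}$ and $|\kappa|<1$. Iterating gives $\psi^2\equiv\psi(0)^2$, so $\psi$ is constant, a contradiction. The same choice of weights, with condition 1, shows $g_c\not\equiv0$.

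Given finitely many indices, we can therefore fix parameters at which, after renumbering, $0<|g_1|<\dots<|g_n|$. Suppose that $\sum_i a_iy_i\equiv0$ with $a_n\ne0$. Multiplying all weights into $y$ by $w$ gives $\sum_i a_i\sigma(wg_i)=0$ for every $w$. Infinitely many Taylor coefficients of $\sigma$ at $0$ are non-zero, so $\sum_i a_ig_i^r=0$ for infinitely many $r$. Dividing by $g_n^r$ and letting $r\to\infty$ yields $a_n=0$, a contradiction. ∎

Take a path from a live hub to layer $kL$, and let $y^t$ be its neuron in layer $tL$. Set every $\epsilon_t=1/2$. We claim that the functions $y^t_c$, indexed by the round-$t$ colors, are linearly independent.

For $t=1$, the inputs of the first MLP are non-negative vectors, and they are distinct and non-zero by (★). Since $J=[d]$, Lemma A.1 applies. For $t>1$, apply (★) to the functions $y_c^{t-1}$. It shows that the single coordinate $j=y^{t-1}$ satisfies both conditions of the lemma. This proves the claim.

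If $G\not\simeq_{\mathrm{WL}^{(k)}}H$, then coordinate $y^k$ of $\Phi(G)-\Phi(H)$ is a non-trivial linear combination of the $y_c^k$. It is an analytic function of $\theta$ that does not vanish identically on the slice $\epsilon_1=\dots=\epsilon_k=1/2$, so its zero set is null. There are countably many pairs $(G,H)$ up to isomorphism, which proves (a).

#### Part (b)

We use an even/odd construction in the spirit of Cai et al. (1992).

In a forest, the rooted labeled ball of radius $t$ around $v$ determines $c^{(t)}(v)$ and $h_v^{(0)},\dots,h_v^{(t)}$. Conversely, $c^{(t)}(v)$ determines this ball. To see this, descend from $v$. Deleting the parent's round-$(j-1)$ color from the multiset in $c^{(j)}(u)$ leaves the round-$(j-1)$ colors of the children of $u$.

Trees below are rooted, labeled, and taken up to isomorphism. A *branch* of a tree is the subtree at a child of its root.

A *$t$-pair* $P=(\mathcal A_0,\mathcal A_1)$ consists of two different finite multisets of trees such that

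- the two multisets have equal cardinality;
- all trees have height at most $t$ and root label 1;
- all trees have the same truncation at depth $t-1$.

The pair is *balanced* if both sides have the same total multiset of branches.

Fix $M$ and $\theta$. A neuron of layer $tL$ is *blind* to $P$ if its values have the same sum over the roots of $\mathcal A_0$ as over the roots of $\mathcal A_1$, in each of the following placements:

- the trees stand alone;
- all their roots are joined to one node with label 1 in an arbitrary forest, the node and the forest being the same for both sides.

**Lemma A.2 (From pairs to graphs).** *Let $P$ be a balanced $k$-pair, and let $G,H$ be the disjoint unions of its two sides. Then $G\not\simeq_{\mathrm{WL}^{(k)}}H$. If, for every $\theta$, all neurons of layer $kL$ are blind to $P$, then $M$ confuses $G$ and $H$.*

*Proof.* The radius-$k$ ball of a non-root node is determined by its branch, its position in that branch, and the common truncation at depth $k-1$. By balance, the non-root nodes of $G$ and $H$ can be matched so that matched nodes have isomorphic balls. They therefore contribute equally to the color multisets and to all sums.

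The round-$k$ colors of the roots determine the trees, so their multisets differ. For $t<k$, all roots have the same $h^{(t)}$. For $t=k$, their sums agree by blindness. ∎

**Star pairs.** For $x\in\mathbb N_0^d$, let $S_x$ be the star with root label 1 and $x_i$ leaves of label $i$. For integers $r\ge2$ and $a\ge1$, put
$$\nu(x)=(-1)^{x_1+\dots+x_d}\binom r{x_1},\qquad x\in\{0,\dots,r\}\times\{0,1\}^{d-1}.$$
The pair $P_{r,a}$ has $|\nu(x)|$ copies of $S_{x+ae_1}$, placed in $\mathcal A_0$ if $\nu(x)>0$ and in $\mathcal A_1$ otherwise.

Up to sign, $\sum_x\nu(x)f(x)$ is an $r$-th difference in the first coordinate and a first difference in each other coordinate. It therefore vanishes in two cases:

- **(V1)** $f$ does not depend on some coordinate;
- **(V2)** $f$ is a polynomial of degree less than $r$ on each segment $[0,r]\times\{x'\}$ with $x'\in\{0,1\}^{d-1}$.

Taking $f=1$ and $f=x_i$ shows that $P_{r,a}$ is a balanced 1-pair.

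For a neuron $y$ of layer $L$, let $f_y:\mathbb R^d\to\mathbb R$ be the function that the first MLP computes at $y$. Its value at the root of $S_{x+ae_1}$ is
$$f_y\big(x+(a+\xi)e_1\big),\qquad \xi\in\{1+\epsilon_1,\ 2+\epsilon_1\},\tag{1}$$
where $\xi$ depends only on the placement. By (V1), *every neuron of layer $L$ that is not a hub is blind to every star pair.*

**Products.** Let $P^j=(\mathcal A_0^j,\mathcal A_1^j)$, $j\in[n]$, be $t$-pairs, where $n\ge2$. For $z\in\{0,1\}^n$, let $T_z$ have root label 1 and branches $\biguplus_j\mathcal A^j_{z_j}$. The *product* of the $P^j$ has the $T_z$ with even $\sum_j z_j$ on one side and those with odd sum on the other.

All $T_z$ have the same truncation at depth $t$. Each value of $z_j$ occurs $2^{n-2}$ times on either side. So the product is a balanced $(t+1)$-pair provided that its sides differ. They do differ in the two cases we need.

- For the *square* of a pair, where $n=2$ and $P^1=P^2$, the tree $T_{00}$ is not isomorphic to $T_{01}=T_{10}$.
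- If no tree occurs in two different $P^j$, the $T_z$ are pairwise non-isomorphic.

**Lemma A.3 (Blindness propagates).** *Let $y'$ be a neuron of layer $(t+1)L$. If there is a $j$ such that all ancestors of $y'$ in layer $tL$ are blind to $P^j$, then $y'$ is blind to the product.*

*Proof.* Fix a placement, and let $o$ be the root of $T_z$. The radius-$(t+1)$ ball of $o$ meets the other trees of its side only down to depth $t-1$. So the value of $y'$ at $o$ does not depend on which trees $T_{z'}$ these are. Call this value $F(z)$. It is a function of the numbers
$$(1+\epsilon_{t+1})\,y(o)+\sum_{u\in N(o)}y(u),$$
where $y$ ranges over the ancestors of $y'$ in layer $tL$.

Flip $z_j$ and keep the rest of the forest. Only nodes at depth $t$ in the exchanged branches are affected, and they have distance at least $t+1$ from every node outside these branches. So $y$ is unchanged at $o$ and at the neighbors of $o$ outside these branches. Its sum over the remaining neighbors is unchanged by blindness.

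Thus $F$ does not depend on $z_j$. Flipping $z_j$ exchanges the two parity classes, so their sums agree. ∎

Let $P_1=P_{2,1}$, and let $P_{t+1}$ be the square of $P_t$. By induction and Lemma A.3, every neuron of layer $tL$ that is neither a hub nor a descendant of a hub is blind to $P_t$. Without a live hub, this applies to all of layer $kL$, for every $\theta$. Lemma A.2 applied to $P_k$ gives $G^*$ and $H^*$, which depend only on $d$ and $k$. ∎

### A.2 Proof of Corollary 3.3

A complete network has a live hub. This requires an edge out of each input and an edge into each of the layers $2,\dots,kL$, which makes $d+kL-1$ edges. Conversely, join all inputs to one neuron of layer 1 and continue along a single path to layer $kL$. Theorem 3.2(a) applies to this mask. ∎

### A.3 Proof of Proposition 3.4

We use a standard non-singularity argument (see Crăciun & Ghoshdastidar, 2025). Exclude the finitely many $\eta$ with $\det(I-\eta\nabla^2\mathcal L_i(0))=0$ for some $i$. The Jacobian determinant of each step is then a non-zero analytic function. Each step is thus a local diffeomorphism outside a closed null set, so preimages of null sets are null. There are countably many finite sequences of steps. Hence, for almost every initialization, all iterates avoid any given null set. Theorem 3.2(a) now gives the first claim.

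There are countably many pairs $(G,w)$, so for the second claim it suffices to show $\partial\Phi(G)/\partial w\not\equiv0$. Set the weights on the given path to the sign of $\sigma'$, and all other parameters to zero. Every neuron on the path is then non-negative at all nodes and positive at nodes with label $i$. So the corresponding coordinate of $\Phi(G)$ is positive. It becomes zero when $w$ alone is changed to zero. ∎

### A.4 Proof of Theorem 3.5

**Lemma A.4 (Common descendants).** *Let $\lambda\ge4$. In a randomly masked MLP of depth $L$ and width $m$, a given set of at most $s$ inputs has a common descendant in the last layer with probability at least $1-\beta_s$.*

*Proof.* Let $R_i^l$ be the set of descendants of input $i$ in layer $l$. Put $\omega_l=\min\{(\lambda/4)^l,m/4\}$, so that $\omega_0=1$. Condition on the first $l$ layers, and suppose that $|R_i^l|\ge\omega_l$. Then $|R_i^{l+1}|$ is binomial with mean at least
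$$\tfrac12\min\{m,\lambda\omega_l\}\ge2\omega_{l+1}\ge\lambda/2.$$
It is below $\omega_{l+1}$ with probability at most $e^{-\lambda/16}$. So $|R_i^{L-1}|\ge\omega$ for all given $i$, except with probability $s(L-1)e^{-\lambda/16}$.

Given the first $L-1$ layers, the neurons of layer $L$ are common descendants independently, each with the same probability $q$. Harris' inequality gives
$$q\ge\prod_i\big(1-(1-p)^{|R_i^{L-1}|}\big).\tag{2}$$
On the event above, $q\ge(1-e^{-p\omega})^s$. The lemma follows from $(1-q)^m\le e^{-mq}$. ∎

**Part (a).** Choose a hub using only the first $L$ layers, and follow kept edges forward. Each of the $(k-1)L$ steps fails with probability $(1-p)^m\le e^{-\lambda}$. With Lemma A.4, this gives the first bound.

Now let $L\ge2$ and $m\ge16p^{-2}\ln(3dkL/\delta)$. Then $\lambda\ge16\ln(3dkL/\delta)$ and $p\omega\ge p^2m/4$. It follows that $(1-e^{-p\omega})^d\ge1-de^{-p^2m/4}\ge1/2$. Each of the three error terms is then at most $\delta/3$.

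**Part (b).** We first bound the expected number of hubs. If $y$ is a hub, fix for each of its ancestors one outgoing edge on a path to $y$. Following these edges from the inputs gives a tree with root $y$ and the $d$ inputs as leaves.

The *shape* of such a tree records which inputs have merged in each of the layers $1,\dots,L-1$. The number of shapes depends only on $d$ and $L$. A shape with $n$ inner neurons has $n+d$ edges and at most $m^n$ placements, so it occurs with probability at most $p^d\lambda^n$. Exactly one shape has $n=d(L-1)$, and all others have smaller $n$. Hence, for $\lambda\ge1$,
$$\mathbb E[\text{number of hubs}]=m\,\mathbb Eq\le\big(1+O(1/\lambda)\big)\mu.\tag{3}$$

Let $0<c<\infty$. Since $d\ge2$, we have $\lambda\to\infty$ and $\lambda^L=o(m)$. By induction on $l$ and Chebyshev's inequality, $|R_i^l|/\lambda^l\to1$ in probability for $l<L$. So $m$ times the right side of (2) tends to $c$ in probability.

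The probability that there is no hub is $\mathbb E(1-q)^m$, and its upper limit is therefore at most $e^{-c}$. By Jensen's inequality it is at least $(1-\mathbb Eq)^m$, whose lower limit is at least $e^{-c}$ by (3). As in part (a), a chosen hub is live with probability tending to one. Thus $\pi\to1-e^{-c}$.

The cases $c=0$ and $c=\infty$ follow because $\pi$ is monotone in $p$. ∎

### A.5 Proof of Proposition 3.6

Let $\sigma$ have degree at most $q$, where $q\ge1$, and put $r=q^L+1$. Every $f_y$ has degree less than $r$. By (1) and (V2), all neurons of layer $L$ are blind to $P_{r,1}$. Square this pair $k-1$ times and apply Lemmas A.3 and A.2. ∎

For $k\ge2$, the function $F(z)$ in the last application of Lemma A.3 depends on neither bit. So even the multisets of final node embeddings agree, and no other readout of them helps. The same holds in Theorem 3.2(b).

### A.6 Proof of Theorem 3.7

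#### Parts (a) and (b)

Let $N$ be the total number of nodes in $D$. Put $a=1$ in case (a) and $a=N^2$ in case (b).

A *spider* consists of a *head* in the last layer of an MLP and of *legs*. These are paths from the input layer of that MLP to the head, with disjoint interiors.

**Lemma A.5 (Spiders span).** *Let $X\subset\mathbb R^n$ consist of at most $N$ non-zero vectors, no two of them opposite. The functions on $X$ computed by a spider with $a$ legs per coordinate span $\mathbb R^X$. Hence $N$ such spiders can map $X$ to linearly independent vectors in $\mathbb R^N$.*

*Proof in case (a).* Each inner neuron can be made injective on its finitely many inputs, by mapping them affinely into an interval where $\sigma$ is injective. A generic linear combination $g$ of the leg outputs is then injective on $X$. The head can compute $\sigma(wg(x)+b)$ for any $w$ and $b$. For continuous non-polynomial $\sigma$, the functions $s\mapsto\sigma(ws+b)$ span a dense subspace of the continuous functions on every compact interval (Leshno et al., 1993). Their restrictions to the finite set $g(X)$ therefore span all functions on it.

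*Proof in case (b).* A leg from coordinate $i$ can deliver $\psi(wx_i)$, where $\psi$ is $\sigma$ followed by $L-2$ copies of $s\mapsto\sigma(\tau s)$. As $\tau\to0$, the function $\psi/(\tau\sigma'(0))^{L-2}$ tends pointwise to $\sigma$. So we can fix $\tau\ne0$ such that $\psi$ is not linear. The function $\psi$ is regular.

For distinct $x,x'\in X$, the non-zero functions $(i,w)\mapsto\psi(wx_i)$ and $(i,w)\mapsto\psi(wx'_i)$ are not proportional. Otherwise, by symmetry, the first is $\kappa$ times the second with $|\kappa|\le1$. Differentiating at $w=0$ gives $x=\kappa x'$. Hence $0<|\kappa|<1$ and $\psi(\kappa s)=\kappa\psi(s)$ for all $s$. Then $\psi(s)=\lim_j\kappa^{-j}\psi(\kappa^js)=\psi'(0)s$, a contradiction.

Two legs witness non-proportionality for each pair. So $N^2$ legs per coordinate suffice to make the vectors $g(x)$ of leg outputs non-zero and pairwise non-collinear.

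We finish with the usual argument for ridge functions (Pinkus, 2015). Suppose that $\sum_xc_x\sigma(\langle u,g(x)\rangle)=0$ for all $u$, with $c_{x_0}\ne0$. For each $x\ne x_0$, choose $u_x\perp g(x)$ with $\langle u_x,g(x_0)\rangle=1$. Taking differences in $u$ with steps $su_x$ removes every term except that of $x_0$. So the $(|X|-1)$-th difference of $\sigma$ vanishes identically for every step $s$. By Fréchet's theorem, a continuous function with this property is a polynomial, a contradiction. ∎

**The subnetwork.** A *1-gadget* is a spider in the first MLP with $a$ legs from each input. A *$t$-gadget* consists of $aN$ many $(t-1)$-gadgets and a spider with one leg from each of their heads. Let $F$ consist of $N$ many $k$-gadgets. Gadgets of the same level are disjoint apart from the inputs, so every non-input neuron of $F$ has at most one successor.

Set $\epsilon_t=1/2$ and set all weights outside $F$ to zero. We maintain the invariant of Morris et al. (2019): $N$ many $t$-gadgets can be weighted so that their heads assign linearly independent vectors to the round-$t$ colors of $D$.

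For $t=0$, the inputs play this role. If the invariant holds for $t-1$, then by (★) the aggregates of the round-$t$ colors are distinct and form a set $X$ as in Lemma A.5. For $t>1$, divide the sub-gadgets of each $t$-gadget into $a$ groups of $N$, and give every group the weights from step $t-1$. Each coordinate then feeds $a$ legs, as it does by definition for $t=1$. Lemma A.5 completes the step. At $t=k$, different color multisets have different sums, so $F$ is expressive on $D$.

For the derivative claim in (b), set to zero every weight whose input vanishes at all nodes of $D$. Then set to zero every weight that is not joined to the last layer by non-zero weights. Neither step changes the final embeddings. The derivative with respect to a remaining weight starts as its non-zero vector of inputs over the nodes of $D$, and it travels along a unique path. On the way it is multiplied by non-zero weights, by diagonal matrices of values of $\sigma'$, and by $A+\frac32I$, where $A$ is the adjacency matrix of $D$. The last matrix is invertible, since a rational eigenvalue of an integer matrix is an integer. So the derivative is non-zero.

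**Finding $F$ in the random mask.** Put $s=ad$. In both cases the hypothesis gives $\lambda^L\ge m^{s/(s+1)}$, and by monotonicity we may assume equality.

Divide each layer $1,\dots,kL$ into blocks of size $\Theta(m)$, one for each neuron of $F$ in that layer. Each input is its own block and is called *good*. A neuron in the block of $x$ is *good* if, for every predecessor $x'$ of $x$ in $F$, it has a kept edge from a good neuron in the block of $x'$.

Condition on the earlier layers, and let $g_{x'}$ count the good neurons in the block of $x'$. The neurons in the block of $x$ are good independently, each with probability at least $\prod_{x'}\frac12\min\{1,pg_{x'}\}$. Applying Chernoff's bound layer by layer gives the following counts in every block, with high probability.

| Layer | Good neurons |
|---|---|
| $l$, for $1\le l<L$ | $\Omega(\lambda^l)$ |
| $L$ | $\Omega\big(m(\lambda^L/m)^s\big)=\Omega(m^{1/(s+1)})$ |
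| $L+l$, for $1\le l<L$ | $\Omega(\lambda^lm^{1/(s+1)})$ |
| $2L$ and later | $\Omega(m)$ |

The last row uses $p\lambda^{L-1}m^{1/(s+1)}=1$. Choose good neurons for the $N$ final heads, and then choose good predecessors recursively. No conflict arises, because non-input neurons of $F$ have at most one successor. This yields a copy of $F$.

#### Part (c)

If a mask confuses two graphs, so does every submask. We may therefore assume $\lambda^L=m^\alpha$ with a fixed $\alpha\in(0,d/(d+1))$. Put $\gamma=d-(d+1)\alpha>0$, and fix an integer $K>\max\{1/(1-\alpha),2/\gamma\}$.

**Step 1: structure of the mask.** We show that with high probability:

1. every neuron of layer $L$ has, in each of the layers $1,\dots,L-1$, fewer than $K$ ancestors that are reachable from an input;
2. every neuron of layer $2L$ has fewer than $K$ hubs among its ancestors.

With high probability, all in-degrees and out-degrees are at most $2\lambda$, by Chernoff's bound. Also with high probability, there are at most $\mu m^{\gamma/2}$ hubs, by (3) and Markov's inequality.

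Let $X,Y$ be independent random subsets of a layer, with the law of $Y$ invariant under permutations of that layer. Conditioning on $X$ and $|Y|$ and summing over the $K$-subsets of $X$ gives
$$\Pr\big[\,|X|\le x,\ |Y|\le x',\ |X\cap Y|\ge K\,\big]\le(xx'/m)^K.$$

For property 1 in layer $l$, let $X$ be the neurons reachable from an input and $Y$ the ancestors of a given neuron of layer $L$. These sets depend on disjoint sets of edges. With $x=d(2\lambda)^l$ and $x'=(2\lambda)^{L-l}$, we get $xx'/m=O(m^{\alpha-1})$.

For property 2, let $X$ be the hubs and $Y$ the ancestors in layer $L$ of a given neuron of layer $2L$. With $x=\mu m^{\gamma/2}$ and $x'=(2\lambda)^L$, we get $xx'/m=O(m^{-\gamma/2})$.

Both probabilities are $o(1/m)$ by the choice of $K$, and a union bound finishes this step.

**Step 2: few breakpoints.** Let $\sigma$ have $\kappa$ breakpoints and pieces of degree at most $q$, where $q\ge1$. Fix a mask with properties 1 and 2, any $\theta$, a neuron $y$ of layer $L$, and a line in $\mathbb R^d$. In each of the layers $1,\dots,L$, at most $K$ of the neurons that determine $f_y$ are non-constant.

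Suppose that on this line the relevant neurons of layer $l$ are polynomials of degree at most $q^l$ between $B_l$ common breakpoints. This holds for $l=0$ with $B_0=0$. On each interval, a pre-activation of the next layer is either constant or attains each breakpoint of $\sigma$ at most $q^l$ times. So we can take
$$B_{l+1}=B_l+K\kappa q^l(B_l+1).$$
Thus $f_y$ has at most $B=B_L$ breakpoints on the line, and its pieces have degree less than $r=q^L+1$. Neither $B$ nor $r$ depends on $m$, the mask, or $\theta$.

**Step 3: the forests.** Put $n=K2^dB+2$ and $P^j=P_{r,\,j(r+1)}$ for $j\in[n]$. No star occurs in two of these pairs, so their product $Q$ is a balanced 2-pair.

Let $y'$ be a neuron of layer $2L$. Its ancestors in layer $L$ that are not hubs are blind to every $P^j$. By (1) and (V2), a hub $y$ is blind to $P^j$ unless one of the $2^d$ functions
$$s\mapsto f_y(s+\xi,x'),\qquad \xi\in\{1+\epsilon_1,2+\epsilon_1\},\quad x'\in\{0,1\}^{d-1},$$
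has a breakpoint in $[j(r+1),j(r+1)+r]$. These intervals are disjoint. So the hub ancestors of $y'$ exclude at most $K2^dB<n$ values of $j$, and Lemma A.3 shows that $y'$ is blind to $Q$.

This holds for every $y'$ and every $\theta$. Square $Q$ a further $k-2$ times and apply Lemmas A.3 and A.2. The resulting forests depend only on $\sigma,d,k,L$ and $\delta$. ∎

### A.7 Proof of Theorem 3.8

Let $Y_0$ be the set of the $d$ label coordinates. Given $Y_{t-1}$, follow kept edges from each $y\in Y_{t-1}$ through each $\Psi_b^{(t)}$ to an output coordinate $j(y,b)$. This fails with probability at most $d|\mathcal B|L'e^{-\lambda}$.

There are at most $d(|\mathcal B|+1)$ coordinates of the form $y$ or $j(y,b)$. By Lemma A.4 they have a common descendant $y^t$ in the last layer of $\Gamma^{(t)}$, except with probability $\beta_{d(|\mathcal B|+1)}$. Put $Y_t=\{y^t\}$. All $k$ rounds succeed with at least the stated probability.

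We show by induction that the functions $y_c^t$, indexed by the relational round-$t$ colors $c=(a,(\mathcal N_b)_b)$, are linearly independent. Let $z_c$ be the input of $\Gamma^{(t)}$, and let $h_a$ be the embedding of the previous color $a$. We check the conditions of Lemma A.1 for $c$ and a second color $c'=(a',(\mathcal N'_b)_b)$.

Setting all parameters of the $\Psi_b^{(t)}$ to zero gives $z_c=h_a$. The coordinates in $Y_{t-1}$ therefore give condition 1, and they give condition 2 when $a\ne a'$.

Now let $a=a'$ and $\mathcal N_b\ne\mathcal N_b'$. For $t=1$, let $y$ be a label whose multiplicities in these multisets differ. For $t>1$, let $y=y^{t-1}$. Set all parameters of the MLPs $\Psi^{(t)}$ to zero except the weights on the chosen path from $y$ to $j=j(y,b)$. Let $S$ and $S'$ be the sums of the output of this path over $\mathcal N_b$ and $\mathcal N_b'$.

We have $S\pm S'\not\equiv0$. For $t=1$, the two sums are different non-negative multiples of one non-zero function. For $t>1$, Lemma A.1 applied to the path shows that its outputs for different colors are linearly independent. Moreover,
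$$z_{c,j}-z_{c',j}=S-S',\qquad z_{c,j}+z_{c',j}=2h_{a,j}+S+S'.$$
If the second expression vanished identically, setting the path weights to zero would give $h_{a,j}\equiv0$, and hence $S+S'\equiv0$. So both expressions are non-zero, and condition 2 holds.

This completes the induction. The last paragraph of the proof of Theorem 3.2(a) now gives the result, since there are countably many finite relational graphs. ∎
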